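# SUFFICIENT OPTIMALITY CONDITIONS, UNIFORM IN THE TIKHONOV PARAMETER, FOR SEMILINEAR ELLIPTIC CONTROL PROBLEMS WHOSE STATE BOUND IS A STRICT SUBSOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tracking problems for a semilinear elliptic Neumann problem in dimension two or three, with a bounded target, box constraints on the distributed control, a pointwise lower bound on the state, and a Tikhonov parameter $\nu\in[0,1]$. The state bound is assumed to be a regular strict subsolution for the upper control bound. For a constant bound and an autonomous nonlinearity, this holds as soon as there is more than one feasible control.

We prove that every stationary control is the unique global minimizer among the feasible controls whose states have the same $n$ local mean values, where $n$ is independent of $\nu$. The case $\nu=0$ is included, and nothing is assumed about active sets or multipliers. The result also holds for the Moreau-Yosida regularization in the energy norm, uniformly in the penalty parameter $\gamma\ge1$. Consequently, positivity of the second variation on an explicit subspace at $\nu=0$, for all multipliers, gives uniform quadratic growth and local uniqueness for the regularized problems. Moreover, almost every target in a finite dimensional family has finitely many stationary controls. A three-dimensional example shows that no such bound on $n$ exists for Lipschitz state bounds that only satisfy the Slater condition.

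**MSC:** 49K20, 49K40, 35J61

**keywords:** Optimal control, semilinear elliptic equation, state constraints, sufficient optimality conditions, vanishing Tikhonov parameter, virtual control, Morse index

## 1 Introduction

This article is concerned with the optimal control problem

$$
\left.
\begin{aligned}
\min\quad & J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\
& Ay+d(x,y)=u\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\
& u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega,
\end{aligned}
\right\}\tag{P}
$$

in which $\nu$ may be arbitrarily small or zero. The hypotheses are collected in Assumptions 1 and 2. Problems of this type are nonconvex and can have several global solutions, cf. [18]. One therefore wants to know how far a solution of the first order conditions can be from being optimal.

For $\nu>0$, second order sufficient conditions are given in [6]. Krumbiegel, Neitzel, and Rösch [16] identified the Moreau-Yosida regularization of (P) with a virtual control problem. In this way they showed that coercivity of the Hessian of the Lagrangian on all of $L^2(\Omega)$ passes to the regularized problems if the dual variables are unique, see also [15]. A sufficient condition for global optimality, in the form of a smallness condition on the adjoint state, is due to Ahmad Ali, Deckelnick, and Hinze [1]. These results rely on the Tikhonov term. The threshold in [1] tends to zero with $\nu$, and the condition in [16] cannot hold for $\nu=0$, when the Hessian is compact.

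For $\nu=0$ one usually requires coercivity with respect to the linearized state on an enlarged critical cone, following Casas [4]. State constraints with vanishing $\nu$ are treated in [8], and [5] contains a recent parabolic result with enlarged cones. Closest to our work is the paper of Fuica and Jork [11] on problems without state constraints. They use a Caccioppoli inequality, with a cutoff function built from the adjoint state, to keep linearized states from concentrating where the second variation is negative. Their constants depend on the Lipschitz norm of the adjoint state. With state constraints no such bound is available, because the adjoint equation contains a measure.

We close this gap for bounded targets and regular state bounds that are compatible with the boundary condition and satisfy

$$
Ay_c+d(x,y_c)\le u_b-\tau\quad\text{a.e. in }\Omega\tag{1}
$$

for some $\tau>0$. Theorem 1 then provides a projection $\Pi$ of finite rank and a constant $K$, both independent of $\nu\in[0,1]$, such that

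$$
J(y,u)\ge J(\bar y,\bar u)+\tfrac14\|y-\bar y\|_{L^2(\Omega)}^2+\tfrac\nu4\|u-\bar u\|_{L^2(\Omega)}^2-K\|\Pi(y-\bar y)\|_{L^2(\Omega)}^2
$$

for every stationary pair $(\bar y,\bar u)$ and every feasible pair $(y,u)$. Thus the first order conditions are sufficient for global optimality up to a fixed number of observations of the state. These observations play the role of the determining modes of [10]. For fixed $\nu>0$ such an inequality follows from compactness, but that argument gives a rank which tends to infinity as $\nu\to0$.

The proof has two new steps. We bound the adjoint state from below by a multiple of the slack in the state constraint. From these two functions we then construct a nonnegative weight that solves the adjoint equation up to a bounded remainder.

Following the virtual control viewpoint of [16], we treat the Moreau-Yosida regularization at the same time. We measure the virtual control in the energy norm, and the $L^2$-penalty of [16] is not covered, see Remark 2. Section 5 contains the main theorem and its consequences for second order conditions and generic targets. In section 6 we show that the hypothesis on $y_c$ cannot be weakened to Lipschitz continuity and the Slater condition.

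## 2 Assumptions and properties of the state equation

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$, and $t_\pm=\max\{\pm t,0\}$.

**Assumption 1.**

- $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain with $C^{1,1}$-boundary $\Gamma$.
- $y_d\in L^\infty(\Omega)$, $y_c\in C(\bar\Omega)$, $\nu\in[0,1]$, and $u_a<u_b$ are real numbers.
- $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$, where $(a_{ij})$ is symmetric, Lipschitz continuous and uniformly elliptic.
- $d(x,y)$ is measurable in $x$ and of class $C^2$ in $y$. For $y$ in bounded sets, $d$, $d_y$, $d_{yy}$ are bounded and $d_{yy}$ is Lipschitz in $y$, uniformly in $x$. We have $d_y\ge0$, and $d_y\ge d_0>0$ on $E_\Omega\times\mathbb R$ for a set $E_\Omega\subset\Omega$ of positive measure.

We put $a(y,\varphi)=\int_\Omega\sum a_{ij}\partial_iy\,\partial_j\varphi\,dx$ and $|\xi|_A^2=\sum a_{ij}\xi_i\xi_j$. An equation $Aw=f$ always includes the boundary condition, that is, $a(w,\varphi)=(f,\varphi)$ for all $\varphi\in H^1(\Omega)$. If $f\in L^s(\Omega)$ with $2\le s<\infty$, then $w\in W^{2,s}(\Omega)$ with the usual estimate [14, Section 2.4]. In particular,

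$$
D(A)=\{w\in H^2(\Omega):\partial_{n_A}w=0\}\subset W^{1,4}(\Omega)\subset C(\bar\Omega).
$$

Let $G:u\mapsto y$ be the control-to-state map and $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$. The map $G$ is injective, order preserving, and of class $C^2$ from $L^2(\Omega)$ to $H^1(\Omega)\cap C(\bar\Omega)$, and $z=G'(u)h$ solves $Az+d_y(x,G(u))z=h$, see [20]. By elliptic regularity $G(U_{ad})$ is compact in $C^1(\bar\Omega)$. Hence, on $U_{ad}$, weak convergence of the controls, $L^2$-convergence of the states and $C^1$-convergence of the states are equivalent.

**Assumption 2.** We have $y_c\in D(A)$ and $Ay_c\in L^\infty(\Omega)$, and (1) holds for some $\tau>0$.

**Remark 1.** If $y_c$ is constant and $d$ is independent of $x$, Assumption 2 says that $d(y_c)<u_b$. If this fails, then $G(u)\le y_c$ for all $u\in U_{ad}$, so there is at most one feasible control.

Both assumptions are in force in sections 3 to 5. The letters $C$ and $c$ denote positive constants that depend only on $\Omega$, $A$, $u_a$, $u_b$, $\tau$, $E_\Omega$, the bounds for $d$ in Assumption 1, and upper bounds for $\|y_d\|_\infty$, $\|y_c\|_\infty$ and $\|Ay_c\|_\infty$. Such constants are called *uniform*.

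We will use the following standard local estimate.

**Lemma 1.** *There is a uniform $r_0>0$ with the following property. Let $x\in\bar\Omega$ and $0<r\le r_0$. Let $0\le w\in H^1(\Omega)$ and $f\in L^\infty(\Omega)$ satisfy $a(w,\varphi)=(f,\varphi)$ for all $\varphi\in C_c^\infty(B_r(x))$. Then $w$ is of class $C^1$ in a neighborhood of $x$ in $\bar\Omega$, and*

$$
|\nabla w(x)|\le C\big(r^{-1}w(x)+r\|f\|_\infty\big).\tag{2}
$$

*If $f>0$ a.e. in $\Omega\cap B_r(x)$, then $w(x)>0$.*

Indeed, Harnack's inequality gives $w\le C(w(x)+r^2\|f\|_\infty)$ in $\Omega\cap B_{cr}(x)$, and the last assertion is the strong maximum principle [13, Theorems 8.17–8.19]. Near $\Gamma$, both are applied after flattening the boundary and reflecting evenly. The scaled $C^{1,\alpha}$-estimate then gives (2), see [13, Theorem 8.32] and, for the conormal condition, [17, Chapter 5].

## 3 Regularization and first order conditions

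### 3.1 A virtual control in the energy norm

Fix a uniform $\kappa>0$ such that $\kappa\|G(u)-y_c\|_\infty\le\tau/2$ for all $u\in U_{ad}$. We equip $V=H^1(\Omega)$ with the norm $\|v\|_V^2=a(v,v)+\kappa\|v\|^2$. For $\gamma\in[1,\infty)$ we relax the state constraint to $y+v\ge y_c$ and add $\frac\gamma2\|v\|_V^2$ to the cost.

As in [16], the virtual control $v$ can be eliminated. Let $v(u)$ be the element of least norm in $\{v\in V:v\ge y_c-G(u)\}$. Then $\|v(u)\|_V$ is the distance of $G(u)-y_c$ from the nonnegative cone of $V$, and we obtain the Moreau-Yosida problem

$$
\min_{u\in U_{ad}}\ F_{\nu,\gamma}(u):=J(G(u),u)+\frac\gamma2\|v(u)\|_V^2.\tag{$\mathrm P_{\nu,\gamma}$}
$$

We also admit $\gamma=\infty$, with $\infty\cdot0=0$. Since $v(u)=0$ exactly for feasible $u$, problem $(\mathrm P_{\nu,\infty})$ is (P).

The function $v=v(u)$ solves an obstacle problem with obstacle $\psi=y_c-G(u)$. The Lewy-Stampacchia inequality (see, e.g., [12]), complementarity and truncation give

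$$
0\le(A+\kappa)v\le\big((A+\kappa)\psi\big)_+,\qquad (v-\psi)(A+\kappa)v=0,\qquad 0\le v\le\|\psi_+\|_\infty.\tag{3}
$$

In particular, $Av$ is uniformly bounded and $v\in C^1(\bar\Omega)$.

**Lemma 2.** *There is a uniform $\delta_0>0$ such that, for every $u\in U_{ad}$, the slack $Y=G(u)+v(u)-y_c$ satisfies*

$$
0\le Y\le C,\qquad |AY|\le C,\qquad |\nabla Y|^2\le CY,\tag{4}
$$

$$
AY\ge\tau/4\quad\text{a.e. on }\{u=u_b\}\cap\{Y\le\delta_0\}.\tag{5}
$$

*If $u=u_b$ a.e. in a neighborhood of a point $x\in\bar\Omega$, then $Y(x)>0$.*

*Proof.* The first two bounds follow from (3). For the third, we apply (2) with $r=c\sqrt{Y(x)}$ if $Y(x)>0$, and let $r\to0$ otherwise.

We have $G(u)\le y_c+Y$, and $d$ is monotone. On $\{u=u_b\}$, (1) and (3) therefore yield

$$
AY\ge\tau+d(x,y_c)-d(x,y_c+Y)-\kappa v(u)\ge\tau/2-CY.
$$

This proves (5). If $Y(x)=0$ and $u=u_b$ near $x$, then $AY\ge\tau/4$ near $x$, which contradicts Lemma 1. ∎

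### 3.2 Stationary controls

Let $\bar u\in U_{ad}$ have finite cost, and put $\bar y=G(\bar u)$, $\bar v=v(\bar u)$ and $Y=\bar y+\bar v-y_c$. We call $\bar u$ a *local solution* if it minimizes $F_{\nu,\gamma}$ among the admissible controls whose states lie in some $L^2$-neighborhood of $\bar y$. We call $\bar u$ *stationary* if there are $p\in W^{1,4/3}(\Omega)\subset L^2(\Omega)$ and a finite Borel measure $\mu\ge0$ on $\bar\Omega$ such that

$$
a(p,\varphi)+(d_y(x,\bar y)p,\varphi)=(\bar y-y_d,\varphi)-\int\varphi\,d\mu\qquad\forall\varphi\in W^{1,4}(\Omega),\tag{6}
$$

$$
(p+\nu\bar u)(u-\bar u)\ge0\quad\text{a.e. in }\Omega\qquad\forall u\in U_{ad},\tag{7}
$$

$$
\int Y\,d\mu=0,\qquad\text{and}\qquad\mu=\gamma(A+\kappa)\bar v\ \text{ if }\gamma<\infty.\tag{8}
$$

**Proposition 1.** *Every local solution of $(\mathrm P_{\nu,\gamma})$ is stationary.*

*Proof.* For $\gamma<\infty$, the penalty is a continuously differentiable function of the state in $V$, with derivative $-\gamma(\bar v,\cdot)_V$. The assertion follows from the chain rule and (3).

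For $\gamma=\infty$, multipliers exist if $\bar y+G'(\bar u)(u_0-\bar u)>y_c$ on $\bar\Omega$ for some $u_0\in U_{ad}$, see [3] and [16, Theorem 3]. We take $u_0=u_b$. If $\bar u\ne u_b$, then $G'(\bar u)(u_b-\bar u)>0$ on $\bar\Omega$ by the strong maximum principle. If $\bar u=u_b$, then $\bar y>y_c$ by Lemma 2. ∎

**Remark 2.** For the $L^2$-penalty of [16], the slack is $(G(u)-y_c)_+$, and Lemma 2 fails. This is why we use the energy norm. We do not know whether Theorem 1 holds for the $L^2$-penalty uniformly in both parameters.

## 4 A weight adapted to the adjoint state

Throughout this section, $\bar u$ is stationary for some $\nu\in[0,1]$ and $\gamma\in[1,\infty]$, and $(p,\mu)$ is any associated pair of dual variables. We set

$$
q:=p+\nu u_b,\qquad\mathcal A:=\{x\in\bar\Omega:Y(x)=0\}.
$$

By (8), $\mu$ is supported in $\mathcal A$. By (7), $\bar u=u_b$ a.e. on $\{q<0\}$.

### 4.1 Pointwise bounds

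The first estimate below is a form of the maximum principle for potentials. For linear-quadratic problems with $\nu>0$, this kind of multiplier regularity goes back to [7]. The second estimate is the basis of our construction.

**Lemma 3.** *We have $p\in H^1(\Omega)\cap L^\infty(\Omega)$ and*

$$
\|p\|_\infty+\|p\|_{H^1}+\mu(\bar\Omega)\le C.\tag{9}
$$

*Moreover, there is a uniform $\Lambda\ge1$ such that*

$$
q\ge-\Lambda Y\quad\text{a.e. in }\Omega.\tag{10}
$$

*Proof.* *Step 1: continuous approximations.* Let $L=A+d_y(x,\bar y)$, and let $b$ be its bilinear form, which is uniformly coercive on $H^1(\Omega)$. Put $p_0=L^{-1}(\bar y-y_d)$ and $P=p_0-p$. Then $\|p_0\|_{H^2}\le C$ and

$$
b(P,\varphi)=\int\varphi\,d\mu\quad\forall\varphi\in W^{1,4}(\Omega),\qquad (P,L\varphi)=\int\varphi\,d\mu\quad\forall\varphi\in D(A).
$$

The operators $L^{-1}$ and $R_\varepsilon=(I+\varepsilon L)^{-1}$ are self-adjoint, preserve positivity, and map $L^2(\Omega)$ into $D(A)$. The functions $P_\varepsilon=R_\varepsilon P$ are continuous and converge to $P$ in $L^2(\Omega)$ as $\varepsilon\to0$. For $0\le\psi\in L^2(\Omega)$ we have

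$$
(P,\psi)=\int L^{-1}\psi\,d\mu\ge0,\qquad (P-P_\varepsilon,\psi)=\varepsilon(P,LR_\varepsilon\psi)=\varepsilon\int R_\varepsilon\psi\,d\mu\ge0.
$$

Hence $0\le P_\varepsilon\le P$ and $LP_\varepsilon=(P-P_\varepsilon)/\varepsilon\ge0$.

The continuous function $q_\varepsilon=p_0+\nu u_b-P_\varepsilon$ satisfies $q_\varepsilon\ge q$ a.e. If $q_\varepsilon(x)<0$, then $\bar u=u_b$ a.e. near $x$, so $x\notin\mathcal A$ by Lemma 2. With $k=\|p_0+\nu u_b\|_\infty\le C$, we conclude that

$$
q_\varepsilon\ge0\quad\text{and}\quad P_\varepsilon\le k\qquad\text{on }\mathcal A.
$$

*Step 2: proof of (9).* We have

$$
b(P_\varepsilon,P_\varepsilon)=(LP_\varepsilon,P_\varepsilon)\le(LP_\varepsilon,P)=\int P_\varepsilon\,d\mu\le k\,\mu(\bar\Omega).
$$

Thus $P\in H^1(\Omega)$, $P_\varepsilon\rightharpoonup P$ in $H^1(\Omega)$, and $b(P,P)\le k\mu(\bar\Omega)$.

The functions $(P_\varepsilon-k)_+\in W^{1,4}(\Omega)$ vanish on $\mathcal A$ and converge weakly in $H^1(\Omega)$ to $\varphi=(P-k)_+$. Therefore $0=b(P,\varphi)\ge b(\varphi,\varphi)$, which gives $0\le P\le k$. Finally, $\mu(\bar\Omega)=b(P,1)\le C$. This proves (9).

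It follows that $\mu$ extends to a positive continuous functional on $H^1(\Omega)$, and

$$
a(q,\varphi)=(f,\varphi)-\langle\mu,\varphi\rangle\quad\forall\varphi\in H^1(\Omega),\tag{11}
$$

where $f:=\bar y-y_d-d_y(x,\bar y)p$ satisfies $\|f\|_\infty\le C$.

*Step 3: proof of (10).* Choose a uniform $\Lambda\ge1$ with $\Lambda\delta_0\ge\|q\|_\infty$ and $\Lambda\tau/4\ge\|f\|_\infty+1$. The functions $(q_\varepsilon+\Lambda Y)_-\in W^{1,4}(\Omega)$ vanish on $\mathcal A$ and converge weakly in $H^1(\Omega)$ to $\varphi=(q+\Lambda Y)_-$. Hence $\langle\mu,\varphi\rangle=0$.

On $\{\varphi>0\}$ we have $q<0$ and $Y\le\delta_0$, so (5) applies there. Consequently,

$$
0\ge-a(\varphi,\varphi)=a(q+\Lambda Y,\varphi)=(f+\Lambda AY,\varphi)\ge\int_\Omega\varphi\,dx,
$$

and $\varphi=0$. ∎

### 4.2 Construction of the weight

We need a nonnegative weight that vanishes with $q$ and whose image under $A$ is controlled by $\mu$ and the Lebesgue measure. The obvious choices do not have this property. The weight $|q|$ produces an additional measure on the switching set, and $q^2$ produces the term $|\nabla q|_A^2$, for which we have no pointwise bound. We therefore round off $q$ at the variable level $Y$:

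$$
\Phi:=\begin{cases}q^2/(2Y)&\text{where }q<Y,\\ q-Y/2&\text{where }q\ge Y.\end{cases}
$$

By (10), we have $Y>0$ and $|q|\le\Lambda Y$ a.e. on $\{q<Y\}$, so $\Phi$ is well defined.

**Lemma 4.** *The function $\Phi$ belongs to $H^1(\Omega)$ and satisfies*

$$
c\,q^2\le\Phi\le C|q|,\tag{12}
$$

$$
\Big|a(\Phi,\varphi)+\int\varphi\,d\mu\Big|\le C\int_\Omega|\varphi|\,dx\qquad\forall\varphi\in W^{1,4}(\Omega).\tag{13}
$$

*Proof.* On $\{q<Y\}$, (12) follows from $|q|\le\Lambda Y\le C$. On the complement it follows from $q/2\le\Phi\le q\le C$.

Next we claim that

$$
|\nabla q|^2\le CY\quad\text{a.e. on }\{q<Y\}.\tag{14}
$$

By (4), $\sqrt Y$ is Lipschitz on $\bar\Omega$ with a uniform constant. Let $Y(x)>0$ and $r=c\sqrt{Y(x)}$ with $c$ small. Then $r\le r_0$, and $B_r(x)$ does not meet $\mathcal A$. By (10) and (11), Lemma 1 applies in this ball to $w=q+\Lambda Y$, with the bounded right-hand side $f+\Lambda AY$. If $q(x)<Y(x)$, then $w(x)\le(1+\Lambda)Y(x)$, and (2) gives $|\nabla w(x)|\le C\sqrt{Y(x)}$. Together with (4), this proves (14).

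By (14), the function $s=(Y-q)_+$ is Lipschitz. It satisfies $0\le s\le(1+\Lambda)Y$. For $\varepsilon>0$ we put

$$
\theta=1-\frac{s}{Y+\varepsilon},\qquad\Phi_\varepsilon=q-\frac Y2+\frac{s^2}{2(Y+\varepsilon)}.
$$

Then $\theta$ is Lipschitz, $|\theta|\le\Lambda$, and $\theta=1$ on $\mathcal A$. Differentiation gives

$$
\nabla\Phi_\varepsilon=\theta\nabla q-\frac{\theta^2}2\nabla Y,\qquad\nabla\theta=\mathbf 1_{\{q<Y\}}\frac{\nabla q-\theta\nabla Y}{Y+\varepsilon}.
$$

For $\varphi\in W^{1,4}(\Omega)$ it follows that

$$
a(\Phi_\varepsilon,\varphi)=a(q,\theta\varphi)-\tfrac12a(Y,\theta^2\varphi)-\int_{\{q<Y\}}\frac{|\nabla q-\theta\nabla Y|_A^2}{Y+\varepsilon}\,\varphi\,dx.
$$

The first term on the right equals $(f,\theta\varphi)-\int\varphi\,d\mu$, and the second equals $-\frac12(AY,\theta^2\varphi)$. The quotient in the third term is uniformly bounded by (4) and (14). Hence $\Phi_\varepsilon$ satisfies (13) with a constant independent of $\varepsilon$. The functions $\Phi_\varepsilon$ are bounded in $H^1(\Omega)$ and converge to $\Phi$ in $L^\infty(\Omega)$, so we may pass to the limit. ∎

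### 4.3 Weighted estimates

**Lemma 5.** *For all $\varphi\in W^{1,4}(\Omega)$,*

$$
\|\varphi\nabla q\|^2\le C\big(\|\varphi\|^2+\|q\nabla\varphi\|^2\big),\qquad\int\varphi^2\,d\mu\le C\|\varphi\|_{H^1}^2.\tag{15}
$$

*Proof.* By (8) and (10), $\langle\mu,q\varphi^2\rangle=\langle\mu,(q+\Lambda Y)\varphi^2\rangle\ge0$. Testing (11) with $q\varphi^2$ therefore gives

$$
c\|\varphi\nabla q\|^2\le C\|\varphi\|^2+C\|\varphi\nabla q\|\,\|q\nabla\varphi\|,
$$

which implies the first inequality. The second follows from the first, since

$$
\int\varphi^2\,d\mu=(f,\varphi^2)-a(q,\varphi^2)\le C\|\varphi\|^2+C\|\varphi\nabla q\|\,\|\nabla\varphi\|.\qquad∎
$$

**Proposition 2.** *Let $h\in L^2(\Omega)$ and $0\le c_0\in L^\infty(\Omega)$, and let $z\in D(A)$ solve $Az+c_0z=h$. Define*

$$
E(z,h):=\|z\|^2+\nu\|h\|^2+\int_\Omega|p+\nu\bar u|\,|h|\,|z|\,dx+\int z^2\,d\mu.
$$

*Then*

$$
\|pz\|_{H^1}^2+\big\||p|z\big\|_{H^1}^2\le C\,E(z,h).\tag{16}
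$$

*Proof.* We test the equation for $z$ with $\Phi z$ and use (13) with $\varphi=z^2$:

$$
\int_\Omega\Phi|\nabla z|_A^2\,dx=(h-c_0z,\Phi z)-\tfrac12a(\Phi,z^2)\le\int_\Omega\Phi|h||z|\,dx+\tfrac12\int z^2\,d\mu+C\|z\|^2.
$$

By (12), $\Phi\le C|q|\le C(|p+\nu\bar u|+\nu)$. The right-hand side is thus at most $CE(z,h)$. The lower bound in (12) and Lemma 5 now give

$$
\|q\nabla z\|^2+\|z\nabla q\|^2\le CE(z,h).
$$

We have $\nabla p=\nabla q$ and $|p|\le|q|+C\nu$. In addition, $\nu^2\|\nabla z\|^2\le C\nu^2\|h\|\|z\|\le CE(z,h)$. Hence $\|p\nabla z\|^2+\|z\nabla p\|^2\le CE(z,h)$, and (16) follows from the product rule and (9). ∎

## 5 Sufficient optimality conditions

### 5.1 Global optimality up to finitely many observations

Let $X\subset L^\infty(\Omega)$ be a finite dimensional space whose $L^2$-orthogonal projection $\Pi$ satisfies

$$
\|\varphi-\Pi\varphi\|\le\delta\|\varphi\|_{H^1}\qquad\forall\varphi\in H^1(\Omega).\tag{17}
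$$

For example, one may take the functions that are constant on the intersections of $\Omega$ with the cubes of a grid of width $c\delta$. Then $\Pi y$ records at most $C\delta^{-N}$ local mean values of $y$.

In the situation of Proposition 2, we obtain from (9), (16) and (17) that

$$
\int_\Omega|p|z^2\,dx=(\Pi z,|p|z)+\big(z,(I-\Pi)(|p|z)\big)\le C\|\Pi z\|\,\|z\|+C\delta\,E(z,h).\tag{18}
$$

It remains to compare $E$ with the increase of the cost. Let $\bar u$ be stationary, and let $u\in U_{ad}$ have finite cost. We write $y=G(u)$, $v=v(u)$, $z=y-\bar y$, and

$$
R:=d(x,y)-d(x,\bar y)-d_y(x,\bar y)z,
$$

$$
D:=(p+\nu\bar u,u-\bar u)+\int(y+v-y_c)\,d\mu+\frac\nu2\|u-\bar u\|^2+\frac\gamma2\|v-\bar v\|_V^2.
$$

All four terms of $D$ are nonnegative, and the last one vanishes for $\gamma=\infty$. We have $|R|\le Cz^2$. Moreover, $Az+c_0z=u-\bar u$ with $c_0=\int_0^1d_y(x,\bar y+tz)\,dt\ge0$.

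**Lemma 6.** *With this notation,*

$$
F_{\nu,\gamma}(u)-F_{\nu,\gamma}(\bar u)=D+\tfrac12\|z\|^2-(p,R),\tag{19}
$$

$$
E(z,u-\bar u)\le C\big(\|z\|^2+D\big).\tag{20}
$$

*Proof.* Testing (6) with $z$ gives $(\bar y-y_d,z)=(p,u-\bar u-R)+\int z\,d\mu$. For $\gamma<\infty$, (8) gives $\gamma(\bar v,v-\bar v)_V=\int(v-\bar v)\,d\mu$. On $\mathcal A$ we have $z+v-\bar v=y+v-y_c$. Expanding the squares in $F_{\nu,\gamma}$ now yields (19).

By (7) and $|z|\le C$, the third term of $E(z,u-\bar u)$ is at most $CD$. Since $0\le y+v-y_c\le C$ and $\gamma\ge1$, Lemma 5 gives

$$
\int z^2\,d\mu\le2\int(y+v-y_c)^2\,d\mu+2\int(v-\bar v)^2\,d\mu\le CD.
$$

This proves (20). ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are uniform constants $\delta>0$ and $K>0$ with the following property. If $\Pi$ satisfies (17), $\nu\in[0,1]$, $\gamma\in[1,\infty]$, and $\bar u$ is stationary for $(\mathrm P_{\nu,\gamma})$, then*

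$$
F_{\nu,\gamma}(u)\ge F_{\nu,\gamma}(\bar u)+\tfrac14\|G(u)-\bar y\|^2+\tfrac\nu4\|u-\bar u\|^2-K\|\Pi(G(u)-\bar y)\|^2\tag{21}
$$

*for all $u\in U_{ad}$. In particular, $\bar u$ is the unique global minimizer among the admissible controls with $\Pi G(u)=\Pi\bar y$.*

*Proof.* We may assume that $u$ has finite cost. By (18) and (20),

$$
|(p,R)|\le C\|\Pi z\|\,\|z\|+C\delta\big(\|z\|^2+D\big).
$$

We choose $\delta$ with $C\delta\le\frac18$ and apply Young's inequality to the first term. This gives $|(p,R)|\le\frac14\|z\|^2+\frac12D+K\|\Pi z\|^2$. Inserting this into (19) and using $D\ge\frac\nu2\|u-\bar u\|^2$ proves (21). ∎

The same estimate bounds the Morse index. For a stationary control of (P), put $z_h=G'(\bar u)h$. The Hessian of the Lagrangian and the critical subspace are

$$
Q(h)=\int_\Omega\big(1-p\,d_{yy}(x,\bar y)\big)z_h^2\,dx+\nu\|h\|^2,
$$

$$
T=\{h\in L^2(\Omega):(p+\nu\bar u)h=0\text{ a.e. in }\Omega,\ z_h=0\ \mu\text{-a.e.}\}.
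$$

**Corollary 1.** *Under Assumptions 1 and 2 there is a uniform $n$ such that, for every $\nu\in[0,1]$ and every stationary control of (P), each subspace of $T$ on which $Q\le0$ has dimension at most $n$.*

*Proof.* For $h\in T$ we have $E(z_h,h)=\|z_h\|^2+\nu\|h\|^2$. If $\delta$ is a small uniform constant and $\Pi z_h=0$, then (18) gives $Q(h)\ge\frac12E(z_h,h)$. Hence $h\mapsto\Pi z_h$ is injective on every such subspace. ∎

### 5.2 A second order condition that passes to the regularized problems

Let $\bar u$ be stationary for $(\mathrm P_{0,\infty})$, and let $p$ be an associated adjoint state. By Lemma 1, applied to $p+\|p\|_\infty$, the function $p$ is continuous outside $\mathcal A$. Hence

$$
O_p=\{x\in\bar\Omega:\bar y(x)>y_c(x),\ p(x)\ne0\}
$$

is relatively open. We denote by $Z_p$ the space of $z\in L^2(\Omega)$ that solve the homogeneous linearized equation in $O_p$, in the sense that

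$$
(z,A\varphi+d_y(x,\bar y)\varphi)=0\quad\text{for all }\varphi\in D(A)\text{ with }\operatorname{supp}\varphi\subset O_p.
$$

**Assumption 3.** For every adjoint state $p$ associated with $\bar u$,

$$
\int_\Omega\big(1-p\,d_{yy}(x,\bar y)\big)z^2\,dx>0\qquad\forall z\in Z_p\setminus\{0\}.
$$

This condition contains neither a coercivity constant nor a threshold for $|p|$. The following theorem is a counterpart of [16, Corollary 3] that is uniform in both parameters.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\bar u$ be a stationary control of $(\mathrm P_{0,\infty})$ that satisfies Assumption 3. Then there are $\beta,\rho,\varepsilon_0>0$ such that, whenever $0\le\nu+\gamma^{-1}\le\varepsilon_0$, problem $(\mathrm P_{\nu,\gamma})$ has exactly one stationary control $u_{\nu,\gamma}$ in*

$$
U_\rho=\{u\in U_{ad}:\|G(u)-\bar y\|\le\rho\}.
$$

*For all $u\in U_\rho$,*

$$
F_{\nu,\gamma}(u)\ge F_{\nu,\gamma}(u_{\nu,\gamma})+\beta\big(\|G(u)-G(u_{\nu,\gamma})\|^2+\nu\|u-u_{\nu,\gamma}\|^2\big).\tag{22}
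$$

*Moreover, $u_{0,\infty}=\bar u$, and $G(u_{\nu,\gamma})\to\bar y$ in $C^1(\bar\Omega)$ as $\nu+\gamma^{-1}\to0$.*

*Proof.* We first show that, for suitable $\beta,\rho,\varepsilon_0$, inequality (22) holds at every stationary control in $U_\rho$. Suppose not. Then there are parameters with $\nu_k+\gamma_k^{-1}\to0$, stationary controls $\bar u_k$ with dual variables $(p_k,\mu_k)$, and competitors $u_k$ that violate (22) with $\beta=1/k$. Both $\bar y_k=G(\bar u_k)$ and $G(u_k)$ tend to $\bar y$.

Put $z_k=G(u_k)-\bar y_k$ and $t_k=\|z_k\|$. Then $t_k>0$, since $G$ is injective. By (19),

$$
\Big(1-\frac2k\Big)D_k+\Big(\frac12-\frac1k\Big)t_k^2\le(p_k,R_k)\le Ct_k^2.\tag{23}
$$

In particular, $D_k\le Ct_k^2$ for $k\ge3$. By (9), we may pass to a subsequence such that $z_k/t_k\rightharpoonup z$ in $L^2(\Omega)$, $p_k\to p$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$, and $\mu_k\to\mu$ weakly-$*$. We also have $\bar u_k\rightharpoonup\bar u$, and $v(\bar u_k)\to0$ uniformly by (3). We pass to the limit in (6), in the integrated form of (7), and in the first condition of (8). This shows that $p$ is an adjoint state associated with $\bar u$.

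Next we show that $z\in Z_p$. Let $S\subset O_p$ be compact. For large $k$, the measures $\mu_k$ vanish in a fixed neighborhood of $S$. Lemma 1, applied to $p_k+\|p_k\|_\infty$, bounds $\nabla p_k$ near $S$, so $p_k\to p$ uniformly on $S$. Thus $|p_k+\nu_k\bar u_k|$ is bounded away from zero on $S$, and (7) yields

$$
\|u_k-\bar u_k\|_{L^1(S)}=O(D_k)=O(t_k^2).
$$

We have $Az_k+c_kz_k=u_k-\bar u_k$, where $c_k\to d_y(x,\bar y)$ uniformly. We test this equation with $\varphi/t_k$, where $\varphi\in D(A)$ is supported in $S$, and let $k\to\infty$. This gives $z\in Z_p$.

By (16) and (20), the sequence $p_kz_k/t_k$ is bounded in $H^1(\Omega)$. It converges to $pz$ weakly in $L^1(\Omega)$, and hence strongly in $L^2(\Omega)$. Since $R_k=\frac12(d_{yy}(x,\bar y)+o(1))z_k^2$ uniformly in $x$, (23) gives

$$
\frac12\le\lim_{k\to\infty}\frac{(p_k,R_k)}{t_k^2}=\frac12\int_\Omega p\,d_{yy}(x,\bar y)z^2\,dx.
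$$

Therefore $z\ne0$. As $\|z\|\le1$, this contradicts Assumption 3.

Uniqueness follows by adding the inequalities (22) for two stationary controls. For existence, let $u_{\nu,\gamma}$ minimize $F_{\nu,\gamma}$ over the weakly compact set $U_\rho$. Then

$$
F_{\nu,\gamma}(u_{\nu,\gamma})\le F_{\nu,\gamma}(\bar u)\le F_{0,\infty}(\bar u)+C\nu.
$$

Every weak limit point of these minimizers for $\nu+\gamma^{-1}\to0$ is thus feasible, lies in $U_\rho$, and has cost at most $F_{0,\infty}(\bar u)$. By (22) for $(\nu,\gamma)=(0,\infty)$, it equals $\bar u$. Hence the states converge to $\bar y$. After decreasing $\varepsilon_0$ we have $\|G(u_{\nu,\gamma})-\bar y\|<\rho$, so $u_{\nu,\gamma}$ is a local solution. By Proposition 1 it is stationary. ∎

### 5.3 Generic targets

For most targets, quadratic growth at local solutions needs no second order hypothesis. For nonlinear programs, results of this kind go back to [19]. Theorem 1 reduces the question to classical finite dimensional tools: the Minty parametrization of monotone graphs [2], the area formula, and Alexandrov's theorem [9].

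Choose $\delta$, $K$ and $X$ so that Theorem 1 holds for all targets bounded by $\|y_d\|_\infty+1$. Let $B=\{\eta\in X:\|\eta\|_\infty\le1\}$, equipped with the Lebesgue measure of $X$. We denote by $\mathcal N_{\nu,\gamma}(\eta)$ the number of stationary controls for the target $y_d+\eta$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Then the upper integral of $\mathcal N_{\nu,\gamma}$ over $B$ is bounded independently of $\nu\in[0,1]$ and $\gamma\in[1,\infty]$. For each fixed $(\nu,\gamma)$ and almost every $\eta\in B$, the problem with target $y_d+\eta$ has the following properties.*

1. *There are finitely many stationary controls.*
2. *Every local solution satisfies a growth condition of the form (22) for states in an $L^2$-neighborhood of its own state.*
3. *The global solution is unique and satisfies such a condition on all of $U_{ad}$.*

*Proof.* Up to an additive constant, the cost for the target $y_d+\eta$ is $F^\eta(u)=F_{\nu,\gamma}(u)-(\eta,G(u))$.

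Let $u_i$ be stationary for $\eta_i\in B$, $i=1,2$, and put $y_i=G(u_i)$ and $s_i=\eta_i+2K\Pi y_i\in X$. Adding the two inequalities (21) gives

$$
(\eta_1-\eta_2,y_1-y_2)\ge\tfrac12\|y_1-y_2\|^2-2K\|\Pi(y_1-y_2)\|^2,
$$

that is, $(s_1-s_2,y_1-y_2)\ge\frac12\|y_1-y_2\|^2$. Consequently,

$$
\|y_1-y_2\|\le2\|s_1-s_2\|,\qquad\|\eta_1-\eta_2\|\le(1+4K)\|s_1-s_2\|.
$$

Thus $s$ determines the pair $(\eta,u)$, and $\eta$ is a Lipschitz function of $s$. The values of $s$ lie in a ball $B'\subset X$ that is independent of $\nu$ and $\gamma$. We extend $s\mapsto\eta$ to the closure of its domain. By the area formula, the multiplicity function of this map has integral at most $(1+4K)^{\dim X}|B'|$. It dominates $\mathcal N_{\nu,\gamma}$, which proves the integral bound and assertion 1.

Now consider the countably many closed balls $\mathcal B\subset L^2(\Omega)$ that have rational radius, have their center in a fixed countable dense set, and contain a state of finite cost. For each of them,

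$$
\Psi_{\mathcal B}(\eta)=\sup\{-F^\eta(u):u\in U_{ad},\ G(u)\in\mathcal B\}
$$

is convex and Lipschitz on $X$. By Alexandrov's theorem, at almost every $\eta$ all these functions have a second order expansion. Fix such an $\eta\in B$.

A local solution $\bar u$ attains $\Psi_{\mathcal B}(\eta)$ for some $\mathcal B$ that contains $\bar y$ in its interior. Then $\nabla\Psi_{\mathcal B}(\eta)=\Pi\bar y$. The expansion and the Lipschitz property provide $\ell>0$ such that

$$
\Psi_{\mathcal B}(\eta+\zeta)\le\Psi_{\mathcal B}(\eta)+(\zeta,\bar y)+\tfrac\ell2\|\zeta\|^2\qquad\forall\zeta\in X.
$$

For $u\in U_{ad}$ with $y=G(u)\in\mathcal B$, the left-hand side is at least $-F^\eta(u)+(\zeta,y)$. The choice $\zeta=\Pi(y-\bar y)/\ell$ gives

$$
\|\Pi(y-\bar y)\|^2\le2\ell\big(F^\eta(u)-F^\eta(\bar u)\big).
$$

Together with (21), this yields

$$
(1+2\ell K)\big(F^\eta(u)-F^\eta(\bar u)\big)\ge\tfrac14\big(\|y-\bar y\|^2+\nu\|u-\bar u\|^2\big),
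$$

which is assertion 2. A global solution exists by weak compactness, since $u_b$ is feasible by (1). For such a solution we may take $\mathcal B\supset G(U_{ad})$, and assertion 3 follows. ∎

## 6 A counterexample

In this section we drop Assumption 2 and consider (P) with $\nu=0$. The definitions of stationarity, $Q$ and $T$, as well as the identity (19), need only the continuity of $y_c$.

We will place many small groups of contact points in a region where the adjoint state is large and positive. Each group makes the adjoint state vanish on eight tiny balls, where the control can be varied at no first order cost. To keep the target bounded, we need a Newton potential with degenerate critical points.

**Lemma 7.** *There are radii $\rho_1,\rho_2\ge5$ and weights $m_i>0$ with the following property. Let $\xi_1,\dots,\xi_{18}$ be the points obtained from $\rho_1(1,0,0)$ and $\rho_2(1,1,0)/\sqrt2$ by permutations and sign changes of the coordinates. Then $U(x)=\sum_im_i|x-\xi_i|^{-1}$ satisfies*

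$$
U(x)=1+O(|x-e|^3)\quad\text{near every }e\in\{-1,1\}^3.
$$

*Proof.* Let $U_1$ and $U_2$ be the potentials of unit charges at the six points of the first kind and at the twelve points of the second kind. On the diagonal, $U_j(t(1,1,1)/\sqrt3)=\rho_j^{-1}f_j(t/\rho_j)$, where $f_j$ is independent of $\rho_j$.

The cosines of the angles between the diagonal and the charges are $\pm1/\sqrt3$ for $j=1$. For $j=2$ they are $\pm\sqrt{2/3}$ at six points and $0$ at the other six. Expansion in Legendre polynomials gives

$$
f_1(s)=6-\tfrac73s^4+\tfrac43s^6+O(s^8),\qquad f_2(s)=12+\tfrac76s^4-\tfrac{13}3s^6+O(s^8),
$$

and therefore

$$
\frac{sf_1''(s)}{f_1'(s)}=3-\tfrac{12}7s^2+O(s^4),\qquad\frac{sf_2''(s)}{f_2'(s)}=3-\tfrac{78}7s^2+O(s^4).
$$

We can thus choose small $s_1,s_2>0$ at which these quotients are equal and $f_1'(s_1)<0<f_2'(s_2)$. Put $\rho_j=\sqrt3/s_j$. Then a positive combination $U$ of $U_1$ and $U_2$ has vanishing first and second derivatives along the diagonal at $e=(1,1,1)$. We normalize it by $U(e)=1$.

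By permutation symmetry, $\nabla U(e)$ is parallel to $e$, and $D^2U(e)$ is a combination of $I$ and $e\otimes e$. Since $D^2U(e)$ also has trace zero, both vanish. The other seven points follow by reflection. ∎

**Theorem 4.** *Let $\Omega=B_2(0)\subset\mathbb R^3$, $A=-\Delta$, $u_a=-1$, $u_b=1$ and $\nu=0$. For every $M\in\mathbb N$ there are data $d,y_d,y_c$ and a stationary control $\bar u$ of (P) with the following properties.*

1. *Assumption 1 holds. The bounds for $d$, the norms $\|y_d\|_\infty$ and $\|y_c\|_{C^{0,1}}$, and a constant $\tau_0>0$ with $\bar y+G'(\bar u)(u_b-\bar u)\ge y_c+\tau_0$ can all be bounded or chosen independently of $M$.*
2. *$Q$ is negative definite on an $M$-dimensional subspace of $T$.*
3. *Inequality (21) fails for every $K$ and every $L^2$-orthogonal projection $\Pi$ of rank less than $M$.*

*Proof.* *Step 1: the amplitude.* For $t=(t_{-1},t_1)\in\mathbb R^2$ let

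$$
Z_t(x)=\sum_{e\in\{-1,1\}^3}\frac{t_{e_3}\,e_1e_2}{|x-e|}.
$$

This function is $O(|x|^{-3})$ at infinity and belongs to $L^2(\mathbb R^3)$. By analyticity, $(1-U)Z_t\ne0$ a.e. in $B_1(0)$ if $t\ne0$. Hence there is $\alpha>0$, independent of $M$, such that

$$
\alpha\int_{B_1(0)}|1-U|Z_t^2\,dx\ge4\int_{\mathbb R^3}Z_t^2\,dx\qquad\forall t\in\mathbb R^2.\tag{24}
$$

*Step 2: the adjoint state.* Fix $\psi\in C_c^\infty(B_2(0))$ with $\psi=1$ on $B_1(0)$. For small $r>0$ let

$$
W_r(x)=U(x)+\sum_e\psi\Big(\frac{x-e}{r^2}\Big)(1-U(x))+\frac{r^2}2\sum_im_i|x-\xi_i|\,\psi(x-\xi_i).
$$

Then $W_r=1$ on the balls $B_{r^2}(e)$, and $W_r=U$ on $B_1(0)$. By Lemma 7, the Laplacian of the second term is $O(r^2)$. Since $\Delta|x|=2/|x|$, the Laplacian of the third term is $r^2U+O(r^2)$. Thus

$$
(-\Delta+r^2)W_r=4\pi\sum_im_i\delta_{\xi_i}+O(r^2),
$$

with the remainder measured in $L^\infty(\mathbb R^3)$.

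Choose distinct points $x^1,\dots,x^M\in B_1(0)$ on the $x_3$-axis. Choose cutoff functions $0\le\chi_k\le1$ with disjoint supports in $B_1(0)$ and $\chi_k=1$ near $x^k$. We define

$$
p(x)=\alpha-\alpha\sum_k\chi_k(x)W_r\Big(\frac{x-x^k}r\Big),\qquad\mu=4\pi\alpha r\sum_{k,i}m_i\delta_{x^k+r\xi_i}.
$$

In $(-\Delta+1)p$, the terms that contain derivatives of $\chi_k$ are $O(r)$ for fixed $M$. For $r$ small enough, depending on $M$, we therefore have $(-\Delta+1)p=f-\mu$ with $\|f\|_\infty$ bounded independently of $M$. Moreover, $p=\alpha$ outside $B_1(0)$, and $p=0$ on the union $\omega$ of the balls $\omega_{k,e}=B_{r^3}(x^k+re)$.

*Step 3: the data.* Let $\sigma=\operatorname{sign}p$, with $\operatorname{sign}0=0$, and let $S$ be the finite set $\operatorname{supp}\mu$. We put $\bar u=-\sigma$, $\bar y=(A+1)^{-1}\bar u$, and

$$
d(x,y)=y+\tfrac12\sigma(x)\big(1-\cos(y-\bar y(x))\big),\qquad y_d=\bar y-f,\qquad y_c=\bar y-\operatorname{dist}(\cdot,S).
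$$

Then $\frac12\le d_y\le\frac32$, $G(\bar u)=\bar y$ and $d_y(x,\bar y)=1$, and (6)–(8) hold. By the maximum principle,

$$
G'(\bar u)(u_b-\bar u)\ge2(A+1)^{-1}\mathbf 1_{\Omega\setminus B_1(0)}\ge\tau_0>0.
$$

Since $\bar y$ is bounded in $C^1(\bar\Omega)$ independently of $M$, assertion 1 follows. The Hessian is

$$
Q(h)=\int_\Omega\big(1-\tfrac12|p|\big)z_h^2\,dx.
$$

*Step 4: negative directions.* For $t^1,\dots,t^M\in\mathbb R^2$ let

$$
h=4\pi r\sum_{k,e}t^k_{e_3}\,e_1e_2\,\frac{\mathbf 1_{\omega_{k,e}}}{|\omega_{k,e}|}.
$$

These functions form a space $H$ of dimension $2M$. The solution of $(-\Delta+1)z=h$ in $\mathbb R^3$ is $\sum_kZ^r_{t^k}((x-x^k)/r)$. Here $Z_t^r$ is obtained from $Z_t$ by replacing $|x-e|^{-1}$ with the mean of $\exp(-r|x-\xi|)/|x-\xi|$ over $\xi\in B_{r^2}(e)$.

Each of these means is at most $|x-e|^{-1}$. The signs $e_1e_2$ produce a mixed second difference, so $Z_t^r=O(|x|^{-3})$ and $\nabla Z_t^r=O(|x|^{-4})$ at infinity, uniformly in $r$. By dominated convergence, $Z_t^r\to Z_t$ in $L^2(\mathbb R^3)$.

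The normal derivative of the whole-space solution on $\Gamma$ is $O(r^3)$, so this solution differs from $z_h$ by $O(r^3)$ in $L^2(\Omega)$. The rescaled distances $|x^k-x^l|/r$ tend to infinity for $k\ne l$. As $r\to0$, we obtain

$$
r^{-3}\|z_h\|^2\to\sum_k\int_{\mathbb R^3}Z_{t^k}^2\,dx,\qquad r^{-3}\int_{B_r(x^k)}|p|z_h^2\,dx\to\alpha\int_{B_1(0)}|1-U|Z_{t^k}^2\,dx.
$$

These are limits of quadratic forms on $\mathbb R^{2M}$. By (24), $Q$ is negative definite on $H$ for small $r$. We fix such an $r$.

For $h\in H$ we have $ph=0$, and $z_h$ is odd in $x_1$ and in $x_2$. Hence $z_h$ vanishes at all points of $S$ with $x_1x_2=0$. The remaining points are $x^k+r\rho_2(\pm1,\pm1,0)/\sqrt2$. By symmetry they impose one linear condition for each $k$. Thus $\dim(H\cap T)\ge M$, which is assertion 2.

*Step 5: feasible descent.* Let $\Pi$ have rank less than $M$, and choose $0\ne h\in H\cap T$ with $\Pi z_h=0$.

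The map $g\mapsto z_g|_S$ from $L^\infty(\omega)$ to $\mathbb R^S$ is onto. Otherwise, the solution of $(A+1)\varphi=\lambda$ would vanish on $\omega$ for some nonzero measure $\lambda$ on $S$. By analyticity it would vanish on $\Omega\setminus S$, which is impossible.

The implicit function theorem now yields controls $u_s=\bar u+sh+O(s^2)$, with remainder in $L^\infty(\omega)$, such that $G(u_s)=\bar y$ on $S$. For small $s$ they are admissible, because $\bar u=0$ on $\omega$. They are also feasible, because $G(u_s)-\bar y$ vanishes on $S$ and has Lipschitz constant $O(s)$. For these controls $D=0$ in (19), so

$$
F_{0,\infty}(u_s)-F_{0,\infty}(\bar u)=\tfrac12s^2Q(h)+o(s^2),\qquad\|\Pi(G(u_s)-\bar y)\|^2=O(s^4).
$$

Since $Q(h)<0$, inequality (21) fails for every $K$. ∎

## 7 Conclusions

Under Assumptions 1 and 2, the nonconvexity of the state constrained problem at its stationary points is confined to finitely many observations of the state. Their number does not depend on the Tikhonov parameter or on the parameter of the energy norm Moreau-Yosida regularization. This gives a uniform bound for the Morse index of (P), a second order condition that survives the removal of both regularizations, and generic finiteness of the stationary set.

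The counterexample shows that the Slater condition and a Lipschitz state bound are not enough for such a uniform bound. It does not decide whether a smooth bound that violates (1) would suffice. The corresponding uniform statement for the $L^2$-penalty also remains open.
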